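# Exponential Bottlenecks in the Feasible and Sublevel Sets of Dynamic Output Feedback Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The full-order controllers that meet an $\mathcal H_\infty$ bound form a set that is path-connected up to similarity. This paper asks how wide the connection is. For a chain of $n$ identical all-pass filters, we study norm-bounded state-space controllers of any order between $n$ and a fixed multiple of $n$. Their $\mathcal H_\infty$-constrained set is connected, but only through a neck of relative volume $e^{-\Omega(n^2)}$. Consequently, Metropolis search from a small random gain, at any fixed inverse temperature up to $2^n$, needs $e^{\Omega(n^2)}$ steps to improve on the zero controller, although the optimal cost is zero. No plant-independent weighting of the controller poles, within an exponentially large range, removes such necks for all plants. Sublevel sets of $\mathcal H_2$ control, measured in transfer function coefficients, can have necks of relative volume $n^{-n}$. In contrast, for regular plants, controllers paired with well-conditioned Lyapunov certificates have no bottleneck under an explicit plant-independent density, and a Langevin diffusion on these pairs converges in polynomial time.

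## I. Introduction

Policy optimization is a main point of contact between reinforcement learning and control. Under state feedback its theory is well developed. Local search converges globally for the linear quadratic regulator [1], for mixed $\mathcal H_2/\mathcal H_\infty$ design [2], and for $\mathcal H_\infty$ control [3].

With partial measurements the controller needs memory, and most known results concern the shape of the landscape. Zheng, Tang and Li [4] showed that the stabilizing full-order controllers form at most two components, which are exchanged by a similarity transformation. Hu and Zheng [5] proved the same for $\mathcal H_\infty$-constrained controllers and for the strict sublevel sets of linear quadratic Gaussian (LQG) control. They asked for provably convergent search methods. Non-degenerate stationary points were later shown to be globally optimal [6], [7], and quantitative versions appear in [8]. Recently, Zheng and Tang [9] proved that full-order LQG control has no spurious local minima. For a filtering problem, a regularized policy gradient method converges globally [10].

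Connectivity is the property that random local search should be able to exploit. In the classical theory of annealing, the exponential slowdown at low temperature is governed by the barriers between components of sublevel sets [11], [12]. By [5], there are no such barriers here, up to similarity. In high dimension, however, a walk also has to *find* the connecting passage. To our knowledge, the size of that passage has not been estimated. We obtain four results.

1. For an explicit scalar plant of order $n$, the $\mathcal H_\infty$-constrained set of norm-bounded state-space controllers has a neck of relative volume $e^{-\Omega(n^2)}$. This persists when the controller order is increased by any fixed factor (Theorem 1). It gives an $e^{\Omega(n^2)}$ lower bound for fixed-temperature search (Corollary 1).
2. For every probability distribution of the controller poles in an exponentially large range, with Lebesgue measure on the numerator, some scalar plant has such a neck (Theorem 2). These plants have an actuator gain with exponential dynamic range.
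3. $\mathcal H_2$ control has necks of relative volume $n^{-n}$ in the transfer function coefficients, at an inverse-polynomial optimality gap (Theorem 3).
4. For regular plants, the bottleneck disappears if the search also carries a well-conditioned Lyapunov certificate (Theorem 4).

The proof in [5] passes connectivity from a convex set of controllers and certificates down to the controllers. Our results show that the isoperimetry of this convex set does not pass to the Lebesgue measure on controllers. Deducing slow search from a volume bottleneck is a standard technique [13], and barriers caused by volume alone are known in Bayesian computation [14]. The new part is to establish them in output feedback control.

Section II formulates the question. Section III treats $\mathcal H_\infty$ control, Section IV treats $\mathcal H_2$ control, and Section V studies search with certificates. Two longer proofs are in the appendix.

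*Notations:* $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\operatorname{vol}$ is Lebesgue measure. We write $b(s)=(1-s)/(1+s)$. A number $c\ge1$ is fixed throughout, and the constants in $O(\cdot)$ depend only on $c$. We take $n$ sufficiently large, with a threshold that may depend on other fixed parameters. We use the Bernstein–Walsh inequality: for a polynomial $p$ of degree at most $k$ and a segment $I\subset\mathbb C$ of length $|I|$,
$$|p(s)|\le\big(3+4\operatorname{dist}(s,I)/|I|\big)^k\max_I|p|.\tag{1}$$

## II. Preliminaries and Problem Statement

### A. Dynamic output feedback with $\mathcal H_\infty$ constraints

Consider a plant of order $n$,
$$\dot x=Ax+B_1w+B_2u,\quad z=C_1x+D_{11}w+D_{12}u,\quad y=C_2x+D_{21}w,\tag{2}$$
and a controller of order $q$,
$$\dot\xi=A_{\mathsf K}\xi+B_{\mathsf K}y,\quad u=C_{\mathsf K}\xi+D_{\mathsf K}y,\qquad \mathsf K=\begin{bmatrix}D_{\mathsf K}&C_{\mathsf K}\\B_{\mathsf K}&A_{\mathsf K}\end{bmatrix}.$$
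We always assume $n\le q\le cn$. Let $\mathbf T_{zw}$ be the closed-loop transfer function, and define
$$J(\mathsf K)=\|\mathbf T_{zw}\|_\infty,\qquad \mathcal K_\gamma=\{\mathsf K\text{ stabilizing}: J(\mathsf K)<\gamma\}.$$
Since $\mathcal K_\gamma$ is unbounded, volumes require a truncation. Let $\mathcal B_R$ be the set of stabilizing controllers whose four blocks have norm at most $R$.

Our lower bounds use only scalar plants
$$z=\mathbf Fw-\mathbf Wu,\qquad y=w,\tag{3}$$
with $\mathbf F,\mathbf W$ stable and proper. A controller stabilizes (3) exactly when $A_{\mathsf K}$ is Hurwitz. We write its transfer function as $\mathbf K=p/d$, where $d=\det(sI-A_{\mathsf K})$ and no factors are cancelled. Its *poles* are the roots of $d$. Then $\mathbf T_{zw}=\mathbf F-\mathbf W\mathbf K$.

**Example 1.** Take $\mathbf F=b^n$ and $\mathbf W=1$. Realize $\mathbf F$ as the cascade
$$\dot x_i=-x_i+\sqrt2\,v_{i-1},\qquad v_i=\sqrt2\,x_i-v_{i-1},\qquad v_0=w.$$
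All four matrices of this realization have norm at most $2n$. The nonzero entries of its resolvent are $1/(s+1)$ and $2b^k/(s+1)^2$ with $k\ge0$.

The zero controller has cost $1$. A copy of the cascade, padded with modes at $-1$, has cost $0$. It lies in the interior of $\mathcal B_R$ when $R\ge3n$.

For $\gamma>1$, the set $\mathcal K_\gamma\cap\mathcal B_R$ is path-connected. Indeed, $J$ is convex in $(C_{\mathsf K},D_{\mathsf K})$, so we can first scale these blocks to zero. We can then move $(A_{\mathsf K},B_{\mathsf K})$ along a straight line to $(-I,0)$. $\square$

### B. Problem statement

We look for a partition of the controllers into a *trap* $\mathcal S$, a *neck* $\mathcal N$, and a set $\mathcal U$ that contains all good controllers. Small steps should be unable to go from $\mathcal S$ to $\mathcal U$ without visiting $\mathcal N$.

In a convex body of diameter $D$, every log-concave measure $\mu$ and every measurable partition satisfy [15]
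$$\mu(\mathcal N)\ge\frac{2\operatorname{dist}(\mathcal S,\mathcal U)}{D}\min\{\mu(\mathcal S),\mu(\mathcal U)\}.\tag{4}$$
This inequality underlies the efficiency of random walks on convex sets. We ask whether the hidden convexity of $\mathcal K_\gamma$ gives a similar inequality, up to polynomial factors.

## III. Bottlenecks of $\mathcal K_\gamma$

### A. Main result

**Theorem 1.** For every $\Lambda\ge1$ there are $\eta>0$ and $n_0$, depending only on $c$ and $\Lambda$, with the following property. Consider Example 1 with $n\ge n_0$ and $3n\le R\le2^n$. Then $\mathcal B_R$ has a partition $(\mathcal S,\mathcal N,\mathcal U)$ such that:

1. $J\ge1$ on $\mathcal S\cup\mathcal N$, and $\|A_{\mathsf K}-A_{\mathsf K'}\|>\eta R$ whenever $\mathsf K\in\mathcal S$ and $\mathsf K'\in\mathcal U$. The set $\mathcal S$ contains every $\mathsf K\in\mathcal B_R$ with $\|A_{\mathsf K}+\frac R2I\|\le \frac R4$.
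2. For every $\gamma\in(1,2^n]$,
$$\operatorname{vol}(\mathcal N\cap\mathcal K_\gamma)\le e^{-\Lambda n^2}\operatorname{vol}(\mathcal S\cap\mathcal K_\gamma).\tag{5}$$
If also $\gamma\ge1+2^{-n}$, then (5) holds with $\mathcal N\cup\mathcal U$ in place of $\mathcal N$.
3. For some $\gamma\in(1,1+2^{-n})$, the sets $\mathcal S\cap\mathcal K_\gamma$ and $\mathcal U\cap\mathcal K_\gamma$ have the same volume.

At the level in statement 3, the connected set $\mathcal K_\gamma\cap\mathcal B_R$ is a dumbbell. Its two ends have equal volume and are separated by a fixed fraction of its diameter in the spectral norm. Everything else has relative volume at most $e^{-\Lambda n^2}$.

The idea of the proof is as follows. The cost is a maximum over frequency, so it cannot drop below $1$ until at least $n/2$ poles have reached the time scale of the plant. Before that happens, a controller with cost close to $1$ must have a small transfer function. If $k$ of its poles are slow, its numerator must nearly cancel them. This costs a factor $e^{-\Omega(k^2)}$ in volume.

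### B. Detailed proof of Theorem 1

We first quantify the claim that too few slow poles are of no use.

**Lemma 1.** Let $\rho=2^{40c}$ and $n\ge8$. Let $\mathbf Q=p/d$ be real, with $d$ monic and Hurwitz and $\deg p\le\deg d\le cn$. Suppose that at most $n/2$ roots of $d$ satisfy $1/\rho<|s|<\rho$. If $\delta>0$ and $\|b^n-\mathbf Q\|_\infty<1+\delta$, then
$$|\mathbf Q(s)|\le\delta\,e^{O(n)}\,\frac{|1+s|^2}{\operatorname{Re}s}\qquad(\operatorname{Re}s>0).\tag{6}$$
In particular, $\|b^n-\mathbf Q\|_\infty\ge1$, with equality only for $\mathbf Q=0$.

*Proof.* We may assume $p\ne0$.

*Step 1: a positive real factor.* The function
$$g=\delta+b^{-n}\mathbf Q=\frac{v}{(1-s)^nd},\qquad v=\delta(1-s)^nd+(1+s)^np,$$
has positive real part on the imaginary axis, including at infinity. Hence $\deg v=n+\deg d$, and $v$ has no imaginary roots. By the argument principle, it has exactly $n$ roots in the right half-plane.

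Write $v(s)=v_1(-s)v_2(s)$, where $v_1,v_2$ are real and Hurwitz and $v_1$ is monic of degree $n$. Set
$$g_0=g\,\frac{(1-s^2)^n}{v_1(s)v_1(-s)}=\frac{(1+s)^nv_2}{v_1d}.$$
This is a rational case of the factorization in [16]. The multiplier of $g$ is positive on the imaginary axis, and $g_0$ is stable. Thus $\operatorname{Re}g_0>0$ in the right half-plane. The Schwarz lemma gives
$$\frac{|g_0(s)|}{g_0(1)}\le\frac{1+|b(s)|}{1-|b(s)|}\le\frac{|1+s|^2}{\operatorname{Re}s}.\tag{7}$$

*Step 2: $v$ has fewer than $n$ roots in $|s+1|\le1/2$.* For $t>0$ and $\operatorname{Re}\lambda<0$,
$$\max(t,|\lambda|)\le|t-\lambda|\le2\max(t,|\lambda|).\tag{8}$$
Therefore $|\rho-\lambda||\rho^{-1}-\lambda|/|1-\lambda|^2$ is within a factor $4$ of
$$\max\{1,\ \rho\min(|\lambda|,|\lambda|^{-1})\}.$$
This last number lies in $[1,\rho]$. It equals $1$ outside the annulus $1/\rho<|\lambda|<\rho$, and is at least $\rho/2$ when $|\lambda+1|\le1/2$.

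The function $g_0$ has at most $3n/2$ poles in the annulus. If $v_2$ had $n$ roots in the disc, multiplying over the zeros and poles of $g_0$ would give
$$\frac{g_0(\rho)g_0(1/\rho)}{g_0(1)^2}\ge16^{-(1+c)n}\,2^{-n}\rho^{n/2}>\rho^2 .$$
This contradicts the first inequality in (7).

*Step 3: a local bound.* By Step 2 and Rouché's theorem, each circle $|s+1|=t$ with $t\in[\frac14,\frac12]$ contains a point where $|(1+s)^np|\le\delta|(1-s)^nd|$. At that point,
$$|p|\le\delta\,10^n|d|\le\delta e^{O(n)}d(1).$$
Write $p=p_0\prod_i(s-\zeta_i)$ and $x_i=|\zeta_i+1|$. On the circle of radius $t$ we have $|p|\ge|p_0|\prod_i|t-x_i|$.

The average of $\log(|t-x|/(3+x))$ over $t\in[\frac14,\frac12]$ is bounded below uniformly in $x\ge0$. So on one of these circles,
$$\min|p|\ge e^{-O(n)}|p_0|\prod_i(3+x_i)\ge e^{-O(n)}\max_{|s|=1}|p|.$$
It follows that $\max_{|s|=1}|v|\le\delta e^{O(n)}d(1)$.

*Step 4: the global bound.* By (8) and Jensen's formula, $v_1(1)|v_2(1)|\le2^{\deg v}\max_{|s|=1}|v|$. Hence $v_1(1)^2g_0(1)\le\delta e^{O(n)}$. Also, $|v_1(\pm s)|\le(\sqrt2\,|1+s|)^nv_1(1)$ for $\operatorname{Re}s>0$. Since
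$$\mathbf Q+\delta b^n=\frac{v_1(s)v_1(-s)}{(1+s)^{2n}}\,g_0,$$
inequality (6) follows from (7). The last assertion follows by letting $\delta\to0$. $\square$

**Proof of Theorem 1.** Write the blocks of $\mathsf K$ as $R\bar A,R\bar B,R\bar C,R\bar D$, and measure volumes in these normalized variables. In this proof we set $d=\det(sI-\bar A)$ and define $p$ by $\mathbf K(Rs)=Rp(s)/d(s)$.

*Step 1: the partition.* Fix a constant $0<r<1/(32c)$, to be chosen at the end. Define a smooth count of the slow poles,
$$\nu(\mathsf K)=r\operatorname{tr}(rI-\bar A)^{-1}=\sum_{d(\lambda)=0}\operatorname{Re}\frac r{r-\lambda},$$
and let
$$\mathcal S=\{\nu<n/8\},\quad\mathcal N=\{n/8\le\nu\le n/4\},\quad\mathcal U=\{\nu>n/4\}.\tag{9}$$
Each term of the sum is positive and at most $\min(1,r/|\lambda|)$. It is at least $1/2$ if $|\lambda|\le r$. Put $t=16cr$ and $k=\lceil n/16\rceil$. We draw three conclusions.

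- On $\mathcal S\cup\mathcal N$, at most $n/2$ roots of $d$ have modulus at most $r$. Since $rR\ge\rho$ for large $n$, Lemma 1 applies to $\mathbf K$, and $J\ge1$.
- On $\mathcal N\cup\mathcal U$, at least $k$ roots of $d$ have modulus at most $t$.
- If $\|\bar A+I/2\|\le1/4$, then $\nu\le4rq<n/8$.

To separate $\mathcal S$ from $\mathcal U$, suppose that $\|\bar A-\bar A'\|\le\eta$, and let
$$f(s)=q^{-1}\operatorname{tr}\big[(sI-\bar A)^{-1}-(sI-\bar A')^{-1}\big].$$
Then $|f|\le2/\operatorname{Re}s$ in the right half-plane and $|f|\le\eta$ on $[2,3]$. By Montel's theorem and the identity theorem, there is $\eta=\eta(r,c)>0$ for which these two bounds force $|f(r)|\le1/(8c)$. Then $|\nu-\nu'|\le n/8$. This proves statement 1.

*Step 2: coordinates.* All our sets are invariant under orthogonal changes of the controller state. We use the Householder reduction familiar from random matrix theory [17]. It brings $\bar B$ to $h_1e_1$, and $\bar A$ to upper Hessenberg form with subdiagonal $h_2,\dots,h_q$, where $h_i>0$ almost everywhere.

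Let $U$ be the upper triangular part of $\bar A$. Successive polar coordinates replace $d\bar A\,d\bar B$ by $\varkappa_q\prod_ih_i^{q-i}\,dh\,dU$, where $\varkappa_q$ depends only on $q$.

Put $H_j=h_1\cdots h_j$, $y_0=\bar D$ and $y_j=\bar C_jH_j$. Cramer's rule gives
$$p=\sum_{j=0}^qy_j\pi_j,\tag{10}$$
where $\pi_j$ is the characteristic polynomial of the trailing $(q-j)\times(q-j)$ block of $\bar A$. Thus $\pi_j$ is monic of degree $q-j$, and it does not depend on $y$. Volume becomes
$$\varkappa_q\,dU\,dy\prod_i\frac{dh_i}{h_i}=\varkappa_q\,dU\,dy\prod_j\frac{dH_j}{H_j}.$$
Write $\gamma=1+\delta$, and define
$$\ell=1+\log_+(1/\delta),\qquad V=\varkappa_q\operatorname{vol}\{\|U\|_F\le\sqrt q\}\;\delta^{q+1}\ell^{\,q}.$$

*Step 3: the neck is small.* Let $\mathsf K\in\mathcal N\cap\mathcal K_\gamma$. Since $Rt\ge1$, inequality (6) gives
$$|p(s)|\le\delta e^{O(n)}d(s),\qquad s\in[t,2].\tag{11}$$
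If $\delta\ge2^{-n}$, then (11) also holds on $\mathcal U\cap\mathcal K_\gamma$, because $\|\mathbf K\|_\infty<2+\delta$.

We have $d\le3^q$ on $[1,2]$ and $d\le3^qt^k$ on $[t,2t]$. Apply (1) on these two segments, followed by Cauchy's estimates. The coefficient of $s^{q-j}$ in $p$ is then bounded by
$$\epsilon_j=\delta e^{an}t^{l_j},\qquad l_j=\max(0,k-q+j),$$
where $a>0$ depends on $c$ but not on $r$.

In $\mathcal B_R$ we have $\|U\|_F\le\sqrt q$, and $|y_j|\le H_j\le1$ for $j\ge1$. Fix $(U,H)$. By (10), once $y_0,\dots,y_{j-1}$ are given, $y_j$ is confined to an interval of length $2\epsilon_j$. So the admissible $y$ have volume at most $2\epsilon_0\prod_{j\ge1}2\min(\epsilon_j,H_j)$. Moreover,
$$\int_0^1\min(\epsilon_j,H)\frac{dH}H\le\epsilon_j\big(1+\log_+(1/\epsilon_j)\big)\le2\delta\ell\, e^{an}t^{l_j/2}.$$
Since $l_0=0$ and $\sum_jl_j\ge k^2/2$, we obtain
$$\operatorname{vol}(\mathcal N\cap\mathcal K_\gamma)\le e^{O(n^2)}t^{k^2/4}\,V.\tag{12}$$
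The same bound holds for $\mathcal N\cup\mathcal U$ when $\delta\ge2^{-n}$.

*Step 4: the trap is large.* First let $\delta\le1$. Consider the controllers with
$$\|U+I/2\|\le\tfrac18,\qquad\tfrac18(\delta/e)^{1/q}\le h_i\le\tfrac18,\qquad|y_j|\le\delta8^{-q}/R.$$
They satisfy $\|\bar A+I/2\|\le1/4$ and $|\bar C_j|\le e/R$, so they lie in $\mathcal S$. All roots of all $\pi_j$ are within $1/4$ of $-1/2$, which gives $\|\pi_j/d\|_\infty\le4^q$. Hence $\|\mathbf K\|_\infty\le(q+1)2^{-q}\delta<\delta$, and $\mathsf K\in\mathcal K_\gamma$.

The $h$-integral equals $(\ell/q)^q$. The $y$-integral is at least $e^{-O(n^2)}\delta^{q+1}$, because $R\le2^n$.

For the $U$-integral, take a triangular matrix with independent uniform entries in $[-\epsilon/\sqrt q,\epsilon/\sqrt q]$. For a small absolute constant $\epsilon$, its norm is at most $1/8$ with probability at least $1/2$ [18, Theorem 4.4.5]. This cube has at least $e^{-O(n^2)}$ times the volume of $\{\|U\|_F\le\sqrt q\}$. Therefore
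$$\operatorname{vol}(\mathcal S\cap\mathcal K_\gamma)\ge e^{-O(n^2)}V.\tag{13}$$
For $1<\delta\le2^n$, inequality (13) follows from the case $\delta=1$.

*Step 5: conclusion.* The constants in (12) and (13) do not depend on $r$. Choosing $r$ small enough proves statement 2.

As $\gamma\downarrow1$, the set $\mathcal S\cap\mathcal K_\gamma$ shrinks to a subset of $\{\mathbf K=0\}$, which has volume zero. The set $\mathcal U\cap\mathcal K_\gamma$ always contains a fixed neighborhood of an optimal controller. At $\gamma=1+2^{-n}$, the first set has the larger volume.

Both volumes are continuous in $\gamma>1$. Indeed, $J$ is convex in $(C_{\mathsf K},D_{\mathsf K})$ and equals $1$ at the origin, so $\{J=\gamma\}$ has volume zero. Statement 3 follows from the intermediate value theorem. $\square$

### C. Implications for $\mathcal H_\infty$-constrained policy optimization

**Corollary 1.** Take $\Lambda=3c^2+2$ in Theorem 1. Let $0\le\beta\le2^n$ and $2\le\bar\gamma\le2^n$, and let $\mu$ have density $e^{-\beta J}$ on $\mathcal K_{\bar\gamma}\cap\mathcal B_R$. Draw $\mathsf K_0$ uniformly from
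$$\|A_{\mathsf K}+\tfrac R2I\|\le\tfrac R4,\qquad\|B_{\mathsf K}\|\le R,\qquad\|C_{\mathsf K}\|,|D_{\mathsf K}|\le\tfrac1{6(1+\beta)}.$$
Suppose that $(\mathsf K_i)$ is either

- the Metropolis chain for $\mu$ with any symmetric proposal, or
- any Markov chain that preserves $\mu$ and moves $A_{\mathsf K}$ by at most $\eta R$ per step.

Then, for every $T$,
$$\Pr\Big\{\min_{i\le T}J(\mathsf K_i)<1\Big\}\le Te^{-n^2}.$$

*Proof.* We have $\mathsf K_0\in\mathcal S$ and $J(\mathsf K_0)<1+1/(1+\beta)$, while $J\ge1$ on $\mathcal S$. So the law of $\mathsf K_0$ is at most $M\mu/\mu(\mathcal S)$, where
$$M=e\,4^{q^2}\big(6(1+\beta)R\big)^{q+1}\le e^{3c^2n^2}.$$
By invariance, the same bound holds for every $\mathsf K_i$. The density of $\mu$ is a mixture of indicators of the sets $\mathcal K_\gamma$, so (5) gives $\mu(\mathcal N)\le e^{-\Lambda n^2}\mu(\mathcal S)$. A chain of the second kind must visit $\mathcal N$ before reaching $\{J<1\}$. A union bound finishes this case.

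Until it reaches $\{J<1\}$, a chain of the first kind coincides with the Metropolis chain for the density $e^{-\beta\max(J,1)}$. That density gives $\{J<1\}$ a mass of at most
$$e^{-\beta}\operatorname{vol}(\mathcal U\cap\mathcal K_{1+2^{-n}})\le e^{1-\Lambda n^2}\mu(\mathcal S).$$
The same union bound applies. $\square$

**Remark 1.** Suppose that $R=n^{O(1)}$. The resolvent in Example 1 has norm at most $2n$ on the imaginary axis. So $J<1/2$ on a ball of radius $n^{-O(1)}$, which is a fraction $e^{-O(n^2\log n)}$ of the search domain. Up to a logarithm in the exponent, these local searches are therefore no better than blind guessing. Yet for $\beta\ge n^3$ their equilibrium distribution is concentrated on $\{J<3/4\}$.

Since $\Lambda$ is arbitrary, the lower bound also survives multiplying $\mu$ by any factor between $e^{-O(n^2)}$ and $1$. An example is the weight decay $e^{-q\|\mathsf K\|_F^2/R^2}$. The corollary does not cover arbitrary cooling schedules, or methods that estimate a model. $\square$

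### D. The case of other parameterizations

In Theorem 1, Lebesgue measure favors fast poles. One may hope to repair this by a different parameterization or prior for $(A_{\mathsf K},B_{\mathsf K})$. For a controllable pair, $p$ is an invertible linear function of $(C_{\mathsf K},D_{\mathsf K})$. If these two blocks are left unweighted, the induced measure is a measure on $d$ times Lebesgue measure on $p$.

Let $\mathcal D$ be the set of real monic polynomials of degree $q$ whose roots satisfy $\operatorname{Re}\lambda\le-2^{-n}$ and $|\lambda|\le2^n$.

**Theorem 2.** Let $\Lambda\ge1$ and $n\ge n_0(c,\Lambda)$. Let $\pi$ be any probability measure on $\mathcal D$, and let $\mu=\pi\otimes dp$, where $\deg p\le q$. There are a plant (3) of order $n$ and a continuous function $\chi:(0,\infty)\to[0,1]$ with the following properties. Define the partition (9) using $\nu=\sum_{d(\lambda)=0}\chi(|\lambda|)$. Then:

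1. $J\ge1$ on $\mathcal S\cup\mathcal N$, and $J=0$ for some controller with $d\in\mathcal D$.
2. For every $\gamma>1$, we have $0<\mu(\mathcal S\cap\mathcal K_\gamma)<\infty$ and
$$\mu(\mathcal N\cap\mathcal K_\gamma)\le e^{-\Lambda n^2}\mu(\mathcal S\cap\mathcal K_\gamma).$$

Every continuous path from $\mathcal S$ to $\mathcal U$ meets $\mathcal N$. So does every sequence of steps that each relocate at most $n/8$ poles.

The proof is in Appendix A. It chooses $\mathbf W$ so that the poles avoid some frequency band, and places the dynamics of $\mathbf F$ in that band. The poles and zeros of $\mathbf W$ lie in an interval that does not depend on $n$. Its gain, however, varies over frequency by a factor exponential in $n$.

## IV. Sublevel Sets in $\mathcal H_2$ Control

We now turn to the $\mathcal H_2$ formulation of [5, Section IV]. Here a bottleneck arises for a different reason: poles that have already been learned repel the unused ones.

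The Laguerre functions $\mathbf e_j=\sqrt2\,b^j/(1+s)$ form an orthonormal basis of $\mathcal H_2$. Let $n=3m$, and consider the plant (3) with
$$\mathbf W=1,\qquad\mathbf F=\mathbf F_1+\tfrac1n\mathbf F_2,\qquad\mathbf F_1=\mathbf e_{m-1},\qquad\mathbf F_2=\frac{\mathbf e_{2m}}{(1+s)^{m-1}}.\tag{14}$$
This plant has order $n$. Since $1/(1+s)=(1+b)/2$, the function $\mathbf F_2$ is a convex combination of $\mathbf e_{2m},\dots,\mathbf e_{3m-1}$. Hence $J_0=\|\mathbf F_2\|_2^2/n^2$ lies in $[3n^{-3},n^{-2}]$.

We search over strictly proper controllers $p/d$, where $d$ is monic and Hurwitz of degree $q$ with all roots in $|s|\le R$. Volume is Lebesgue measure on the coefficients of $p$ and $d$. Put
$$J_2=\|\mathbf F-\mathbf K\|_2^2,\qquad\mathcal L_\gamma=\{J_2<\gamma\}.$$
Let $\varrho$ be the $(m+1)$-th smallest modulus of a root of $d$.

**Theorem 3.** Let $n$ be large and $R\ge n^9$. Set $\mathcal S=\{\varrho>2n^6\}$, $\mathcal N=\{n^6\le\varrho\le2n^6\}$ and $\mathcal U=\{\varrho<n^6\}$. The optimal cost is $0$, while $J_2\ge n^{-3}$ on $\mathcal S\cup\mathcal N$. For every $\gamma\in[J_0+n^{-n},J_0+n^{-2}]$, the set $\mathcal S\cap\mathcal L_\gamma$ has finite positive volume, and
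$$\operatorname{vol}(\mathcal N\cap\mathcal L_\gamma)\le n^{-n}\operatorname{vol}(\mathcal S\cap\mathcal L_\gamma).$$

The proof is in Appendix B. Consider a chain that preserves the uniform law on $\mathcal L_\gamma$, starts uniformly in $\mathcal S\cap\mathcal L_\gamma$, and changes $\varrho$ by at most a factor $2$ per step. As in Corollary 1, it reaches $\mathcal U$ within $T$ steps with probability at most $Tn^{-n}$.

**Remark 2.** The obstacle is not a rise in cost. The controller $\mathbf F_1$, padded with cancelled poles at $-n^7$, lies in $\mathcal S$ and has cost $J_0$. Sliding these poles to $-1$ and then interpolating the numerator reaches the optimum without increasing the cost. The plant (14) has correlated noise and a cross term in the cost, so it is not in the LQG form of [4]. $\square$

## V. Search with Lyapunov Certificates

We return to the general plant (2), with $n_u$ inputs, $n_y$ measurements and $q=n$. Fix $\kappa\ge2$.

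**Assumption 1.** All matrices in (2) have norm at most $\kappa$. The plant is regular, in the sense that $D_{12}^{\mathsf T}D_{12}\succeq\kappa^{-2}I$ and $D_{21}D_{21}^{\mathsf T}\succeq\kappa^{-2}I$.

For symmetric $X,Z\succ0$, consider the storage function
$$V=x^{\mathsf T}X^{-1}x+(x-\xi)^{\mathsf T}Z(x-\xi).$$
Fix $\bar\gamma\le\kappa$. Let $\mathcal M\subset\mathbb R^N$ be the set of $(\mathsf K,X,Z,\gamma)$ such that $0<\gamma<\bar\gamma$,
$$0\prec X\prec\kappa I,\qquad Z\succ\kappa^{-1}I,\qquad X^{-1}+Z\prec\kappa I,$$
and the closed loop satisfies
$$\dot V+\gamma^{-1}|z|^2-\gamma|w|^2<0\quad\text{for all }(x,\xi,w)\ne0.\tag{15}$$
Condition (15) implies $\mathsf K\in\mathcal K_\gamma$. We assume that $\mathcal M$ is nonempty, and write $\gamma_\kappa=\inf_{\mathcal M}\gamma$.

**Theorem 4.** Let Assumption 1 hold. For $\beta>0$, let $\mu$ be the probability measure on $\mathcal M$ with density proportional to
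$$e^{-\beta\gamma}(\det X)^{n+n_u}(\det Z)^{n+n_y}.$$
There is $\tau\le N\kappa^{O(1)}$ such that:

1. Every measurable partition of $\mathcal M$ satisfies
$$\mu(\mathcal N)\ge\tau^{-1/2}\operatorname{dist}(\mathcal S,\mathcal U)\min\{\mu(\mathcal S),\mu(\mathcal U)\}.$$
2. The reflected Langevin diffusion for $\mu$, started from any law $\mu_0$, satisfies
$$\mathbb E\,J(\mathsf K_t)\le\gamma_\kappa+N/\beta+\kappa\sqrt{\mathrm{KL}(\mu_0\|\mu)}\;e^{-t/\tau}.$$

*Proof.* We use the change of variables of [19], as in [5]. Put $Y=X^{-1}+Z$ and
$$\begin{bmatrix}\hat D&\hat C\\\hat B&\hat A-YAX\end{bmatrix}=\begin{bmatrix}I&0\\YB_2&-Z\end{bmatrix}\mathsf K\begin{bmatrix}I&C_2X\\0&X\end{bmatrix}.\tag{16}$$
Write $\operatorname{He}M=M+M^{\mathsf T}$. By [19], condition (15) is equivalent to
$$\begin{bmatrix}\operatorname{He}(AX+B_2\hat C)&\hat A^{\mathsf T}+A+B_2\hat DC_2&B_1+B_2\hat DD_{21}&(C_1X+D_{12}\hat C)^{\mathsf T}\\ *&\operatorname{He}(YA+\hat BC_2)&YB_1+\hat BD_{21}&(C_1+D_{12}\hat DC_2)^{\mathsf T}\\ *&*&-\gamma I&(D_{11}+D_{12}\hat DD_{21})^{\mathsf T}\\ *&*&*&-\gamma I\end{bmatrix}\prec0.$$
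The constraints on $Z$ become $X^{-1}+\kappa^{-1}I\prec Y\prec\kappa I$. So $\mathcal M$ is mapped bijectively onto a convex set $\mathcal F$.

The map is block triangular, and by (16) its Jacobian is $(\det X)^{n+n_u}(\det Z)^{n+n_y}$. In particular, the Jacobian does not involve the plant matrices. The image of $\mu$ has the log-concave density proportional to $e^{-\beta\gamma}$ on $\mathcal F$.

Next we bound $\mathcal F$. Block $(3,4)$ of the inequality and Assumption 1 give $\|\hat D\|\le\kappa^{O(1)}$. Rows and columns $1,4$ give
$$\|C_1X+D_{12}\hat C\|^2\le2\kappa(\kappa^2+\kappa\|\hat C\|),$$
so $\|\hat C\|\le\kappa^{O(1)}$. Rows and columns $2,3$ bound $\hat B$ in the same way, and then rows and columns $1,2$ bound $\hat A$. Thus $\mathcal F$ has diameter at most $\sqrt N\kappa^{O(1)}$.

Since $\|X^{-1}\|,\|Z^{-1}\|\le\kappa$, the inverse map $\mathcal F\to\mathcal M$ has derivative bounded by $\kappa^{O(1)}$. It is Lipschitz with this constant because $\mathcal F$ is convex. Statement 1 now follows from (4).

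A log-concave measure on a set of diameter $D$ satisfies a logarithmic Sobolev inequality with constant $O(D^2)$ [20]. This inequality passes to Lipschitz images, so the law $\mu_t$ of the diffusion satisfies $\mathrm{KL}(\mu_t\|\mu)\le e^{-2t/\tau}\mathrm{KL}(\mu_0\|\mu)$. Under a density $e^{-\beta\gamma}$ on an $N$-dimensional convex body, the mean of the linear function $\gamma$ exceeds its infimum by at most $N/\beta$ [21]. Statement 2 follows from $J<\gamma<\kappa$ and Pinsker's inequality. $\square$

**Example 2.** Theorem 4 applies with polynomial constants to the plant of Theorem 1. For the cascade in Example 1, let $G$ solve $A^{\mathsf T}G+GA=-I$. Each entry of the resolvent has $\mathcal H_2$ norm at most $1$, and $\|A\|\le2n$. Hence $I/(4n)\preceq G\preceq n^2I$.

Under the optimal controller, $e=x-\xi$ satisfies $\dot e=Ae$ and $z=C_1e$. For $0<\varepsilon<1$, condition (15) then holds with
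$$\gamma=\varepsilon,\qquad X^{-1}=\frac{\varepsilon}{4n^5}G,\qquad Z=\frac{4n}\varepsilon G.$$
So $\gamma_\kappa\le\varepsilon$ for $\bar\gamma=2$ and some $\kappa=\operatorname{poly}(n,1/\varepsilon)$. Take $\beta=N/\varepsilon$. From any initial law with polynomial relative entropy, the diffusion reaches expected cost $3\varepsilon$ in time $\operatorname{poly}(n,1/\varepsilon)$. $\square$

## VI. Conclusions

Path-connectivity of the $\mathcal H_\infty$-constrained set does not make random local search efficient. The connection can have relative volume $e^{-\Omega(n^2)}$ in the state-space parameters (Theorem 1), and reweighting the poles within the range of Theorem 2 cannot repair this for all plants. A similar obstruction occurs for $\mathcal H_2$ control in transfer function coefficients (Theorem 3). For regular plants, carrying a well-conditioned certificate restores a polynomial isoperimetric inequality (Theorem 4).

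The convergence bound in Theorem 4 is for a continuous-time diffusion, and testing (15) uses the plant state. It remains open whether input–output data alone can play the role of the certificate in such a walk. It is also open whether Corollary 1 extends to arbitrary cooling schedules.

## Appendix

### A. Proof of Theorem 2

Let $\rho=2^{80c}$, which is the constant of Lemma 1 with $2c$ in place of $c$. Let $m=\lfloor n/16\rfloor$ and $k=\lceil64c\rceil$. Let $L\ge2\rho^2$ be a large constant, to be fixed at the end. No $O(\cdot)$ below depends on $L$. For $0\le j\le k$, define
$$\mathbf W_j=\Big(\frac{s+L^{3j}}{s+L^{3j+1}}\Big)^m,\qquad a_j=L^{3j+2},$$
$$E_j(d)=\{p:\|\mathbf W_jp/d\|_\infty<1\},\qquad Z_j=\int\operatorname{vol}E_j(d)\,d\pi.$$
The $Z_j$ are finite and positive.

On the imaginary axis, $L^{-m}\le|\mathbf W_{j+1}|\le|\mathbf W_j|\le1$. So the symmetric convex sets $E_j(d)$ increase with $j$, and $Z_k\le L^{m(q+1)}Z_0$. Hence some $j<k$ satisfies
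$$Z_{j+1}\le L^{m(q+1)/k}Z_j\le L^{mn/32}Z_j.\tag{17}$$

Put $a=a_j$, and choose the plant
$$\mathbf W=\mathbf W_j,\qquad\mathbf F(s)=b(s/a)^{n-m}.$$
The controller $\mathbf F/\mathbf W$, padded with cancelled poles at $-1$, has cost zero and denominator in $\mathcal D$. Let $\chi$ equal $1$ on $[a/\rho,a\rho]$ and vanish outside $[a/\rho^2,a\rho^2]$.

*Step 1: poles near the frequency $a$ enlarge $E_{j+1}$.* Suppose that $\nu(d)\ge n/8$. Write $d=d_1d_2$, where $d_1$ collects the roots with modulus in $[a/\rho^2,a\rho^2]$. Then $l=\deg d_1\ge n/8$. The subspace
$$\mathcal V=\{\tilde pd_2:\deg\tilde p\le l-m\}$$
has dimension at least $n/16$. For $p=\tilde pd_2\in\mathcal V$, put $\mathbf G=(1+s/a)^m\tilde p/d_1$. On the imaginary axis,
$$|\mathbf W_{j+1}p/d|\le L^{-m}|\mathbf G|.$$

Let $I$ be the part of the imaginary axis where $a/(2\rho^2)\le|s|\le2\rho^2a$. There $|\mathbf W_j|\ge2^{-m}$, so $\max_I|\mathbf G|\le e^{O(n)}\|\mathbf W_jp/d\|_\infty$.

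Apply (1) on the segment from $\mathrm ia$ to $2\mathrm ia$. It bounds the numerator of $\mathbf G$ everywhere by $e^{O(n)}(a+|s|)^l\max_I|\mathbf G|$. On the imaginary axis outside $I$, we have $|d_1|\ge e^{-O(n)}(a+|s|)^l$. Thus $\|\mathbf G\|_\infty\le e^{O(n)}\max_I|\mathbf G|$. It follows that
$$\theta\,(E_j\cap\mathcal V)\subset E_{j+1},\qquad\theta=e^{-O(n)}L^m,$$
and $\theta\ge1$ when $L$ is large.

By John's theorem, there is a centered ellipsoid $\mathcal E$ with $\mathcal E\subset E_j\subset\sqrt{q+1}\,\mathcal E$. Stretch $\mathcal E$ by $\theta$ along $\mathcal V$, keeping the $\mathcal E$-orthogonal complement fixed. By convexity, $E_{j+1}$ contains the stretched ellipsoid scaled by $1/2$. Therefore
$$\operatorname{vol}E_{j+1}(d)\ge e^{-O(n^2)}L^{mn/16}\operatorname{vol}E_j(d).$$
Integrating and using (17), we obtain
$$\int_{\nu\ge n/8}\operatorname{vol}E_j(d)\,d\pi\le e^{O(n^2)}L^{-mn/32}Z_j.\tag{18}$$

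*Step 2: comparison with $\mathcal K_\gamma$.* Let $\nu(d)\le n/4$ and $\gamma=1+\delta$. We claim that
$$\delta E_j(d)\subset\{p:J<\gamma\}\subset\delta e^{O(n)}E_j(d).\tag{19}$$
The first inclusion is the triangle inequality.

For the second, apply Lemma 1, with $n-m$ and $2c$ in place of $n$ and $c$, to $\mathbf Q(s)=(\mathbf W\mathbf K)(as)$. The additional poles of $\mathbf Q$ are at $-1/L$, outside the annulus. The lemma gives $J\ge1$, and it gives (6) when $J<\gamma$.

For large $n$, the poles of $\mathbf Q$ and their reciprocals have real part at most $-\sigma$, where $\sigma=16^{-n}$. Let $|\omega|\le1$. On the segment $\mathrm i\omega+[\sigma,2\sigma]$, inequality (6) gives $|\mathbf Q|\le\delta e^{O(n)}$. On this segment, each linear factor of the denominator is at most three times its modulus at $\mathrm i\omega$. Applying (1) to the numerator yields $|\mathbf Q(\mathrm i\omega)|\le\delta e^{O(n)}$.

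Inequality (6) is invariant under $s\mapsto1/s$, so the same argument covers $|\omega|\ge1$. This proves (19).

*Step 3: conclusion.* For large $L$, (18) and (19) give
$$\tfrac12\delta^{q+1}Z_j\le\mu(\mathcal S\cap\mathcal K_\gamma)<\infty,\qquad\mu(\mathcal N\cap\mathcal K_\gamma)\le e^{O(n^2)}L^{-mn/32}\delta^{q+1}Z_j.$$
Choosing $L=L(c,\Lambda)$ large enough completes the proof. $\square$

### B. Proof of Theorem 3

For a Hurwitz polynomial $d$, let $\mathcal H(d)=\{p/d:\deg p<\deg d\}$. If $d$ has roots $\lambda_k$, this space has the Takenaka–Malmquist orthonormal basis
$$\frac{\sqrt{2|\operatorname{Re}\lambda_k|}}{s-\lambda_k}\prod_{i<k}\frac{s+\bar\lambda_i}{s-\lambda_i}.\tag{20}$$

**Lemma 2.** Let $d_1,d_2$ be real, monic and Hurwitz, of degree at most $2cn$. Let $f_i\in\mathcal H(d_i)$ be real. For large $n$, the following hold.

1. If the roots of $d_1$ lie in $|s|\le x$ and those of $d_2$ lie in $|s|\ge n^3x$, then $|\langle f_1,f_2\rangle|\le\frac12\|f_1\|_2\|f_2\|_2$.
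2. If the roots of $d_2$ lie in $|s|\ge n^6$, then $|\langle\mathbf F_2,f_2\rangle|\le n^{-n}\|f_2\|_2$.
3. Suppose that $\deg d_1\le m$ and that $u=\mathbf F_1-f_1$ satisfies $\|u\|_2\le6/n$. Then $\deg d_1=m$,
$$\|d_1/(1+s)^m-1\|_\infty\le\tfrac14,\qquad\text{and}\qquad|\langle\mathbf F_2,u\rangle|\le8\|u\|_2^2.$$

*Proof.* By (20), every $f\in\mathcal H(d)$ satisfies
$$|f(\mathrm i\omega)|^2\le\|f\|_2^2\sum_k\frac{2|\operatorname{Re}\lambda_k|}{|\mathrm i\omega-\lambda_k|^2}.$$
So only a fraction $O(n^{-1/2})$ of the energy of $f_1$ lies above the frequency $n^{3/2}x$. The same is true of the energy of $f_2$ below that frequency. Statement 1 follows from the Cauchy–Schwarz inequality.

For statement 2, write $\langle\mathbf F_2,f_2\rangle$ as the integral of $\mathbf F_2(s)f_2(-s)/(2\pi\mathrm i)$ over $|s|=n^6/2$. On this circle, $|\mathbf F_2|\le e^{O(n)}n^{-6m}$, and (20) gives $|f_2|\le e^{O(n)}\|f_2\|_2$. Since $6m=2n$, the claim follows.

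For statement 3, identify $\mathcal H_2$ with the Hardy space of the disc by $\mathbf e_j\mapsto z^j$. Then $f_1$ becomes $\tilde p/\tilde d$, where $\deg\tilde p<\deg d_1$ and $\tilde d(b(s))$ is the multiple of $d_1/(1+s)^{\deg d_1}$ with $\tilde d(0)=1$.

The polynomial $v=z^{m-1}\tilde d-\tilde p=\tilde du$ has degree less than $2m$. Its coefficients of index at least $m$ are those of $\tilde d-1$. Hence $\|\tilde d-1\|_2\le\|v\|_2$ and
$$\|v\|_2\le(1+\sqrt m\|v\|_2)\|u\|_2.$$
For large $n$, this gives $\|v\|_2\le2\|u\|_2$ and $\|\tilde d-1\|_\infty=O(n^{-1/2})$.

If $\deg d_1<m$, the coefficient of $z^{m-1}$ in $v$ would be $1$, which is impossible. So $\deg d_1=m$ and $d_1/(1+s)^m=\tilde d(b(s))/\tilde d(-1)$. This proves the first inequality.

Finally, $u=v-v(\tilde d-1)/\tilde d$. So each Taylor coefficient of $u$ of index at least $2m$ has modulus at most $2\|v\|_2^2\le8\|u\|_2^2$. The inner product $\langle\mathbf F_2,u\rangle$ is a convex combination of these coefficients. $\square$

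**Proof of Theorem 3.** *Step 1: separating slow and fast poles.* Let $\mathbf K\in\mathcal S\cup\mathcal N$ satisfy $J_2<J_0+n^{-2}$. Then $\|\mathbf F_1-\mathbf K\|_2\le3/n$. Write $d=d_1d_2$, where $d_1$ collects the roots in $|s|\le n^3$. Then $\deg d_1\le m$.

With the inner function $\Theta(s)=d_1(-s)/d_1(s)$, we have the orthogonal decompositions
$$\mathcal H_2=\mathcal H(d_1)\oplus\Theta\mathcal H_2,\qquad\mathcal H(d)=\mathcal H(d_1)\oplus\Theta\mathcal H(d_2).$$
Write $\mathbf F_1=f+\Theta g$ accordingly. For $j\ge m$ we have $\langle g,\mathbf e_j\rangle=\langle\mathbf F_1,\Theta\mathbf e_j\rangle=0$, so $g\in\mathcal H((1+s)^m)$. By Lemma 2(1),
$$3/n\ge\operatorname{dist}(g,\mathcal H(d_2))\ge\tfrac12\|g\|_2=\tfrac12\|\mathbf F_1-f\|_2.$$
Lemma 2(3) now gives $\deg d_1=m$. Since $\varrho\ge n^6$, all roots of $d_2$ lie in $|s|\ge n^6$.

*Step 2: the cost.* Use partial fractions to write $\mathbf K=f_1+f_2$, with $f_i=p_i/d_i$ strictly proper. Put
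$$u=\mathbf F_1-f_1,\qquad\Delta=\|u\|_2^2+\|f_2\|_2^2.$$
By Lemma 2(1), $\|u-f_2\|_2^2$ lies in $[\Delta/2,3\Delta/2]$. In particular, $\|u\|_2\le6/n$. Since
$$J_2-J_0=\|u-f_2\|_2^2+\tfrac2n\langle\mathbf F_2,u-f_2\rangle,$$
parts 2 and 3 of Lemma 2 give
$$\tfrac13\Delta-n^{-2n}\le J_2-J_0\le2\Delta+n^{-2n}.\tag{21}$$
This proves that $J_2\ge n^{-3}$ on $\mathcal S\cup\mathcal N$.

*Step 3: a map from the neck into the trap.* Let $\gamma=J_0+\delta$ and $\mathbf K\in\mathcal N\cap\mathcal L_\gamma$. By (21), $\Delta\le6\delta$. Write $\mathbf F_1=p_*/d_*$ with $d_*=(1+s)^m$. Put $l=q-m$ and $\alpha=1-n^8/R\ge1-1/n$. Define $\mathbf K'=p_1'/d_1'+p_2'/d_2'$ by
$$(p_1',d_1')=\tfrac9{10}(p_*,d_*)+\tfrac1{10}(p_1,d_1),$$
$$p_2'(s)=\tfrac1{10}\alpha^lp_2\Big(\frac{s+n^8}\alpha\Big),\qquad d_2'(s)=\alpha^ld_2\Big(\frac{s+n^8}\alpha\Big).$$

By Lemma 2(3), $d_1'$ is Hurwitz and $u'=d_1u/(10d_1')$ has norm at most $\|u\|_2/5$. For $|s|\ge n^5$, both $d_1$ and $d_*$ equal $s^m(1+O(1/n))$, and hence so does $d_1'$. Thus the roots of $d_1'$ lie in $|s|<n^5$.

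Each root $\lambda$ of $d_2$ moves to $\alpha\lambda-n^8$, whose modulus lies between $\max(n^8,\alpha|\lambda|)$ and $R$. Also, $\|f_2'\|_2\le\|f_2\|_2/10$.

So $\mathbf K'\in\mathcal S$, and the hypotheses used for (21) hold for $\mathbf K'$. Therefore
$$J_2(\mathbf K')-J_0\le\tfrac{12}{25}\delta+n^{-2n}<\delta.$$
The map $\mathbf K\mapsto\mathbf K'$ is injective on coefficient vectors, because the moduli of the roots determine the splitting of $\mathbf K'$.

*Step 4: the map expands volume.* The map
$$(p_1,d_1,p_2,d_2)\mapsto(p_1d_2+p_2d_1,\ d_1d_2)$$
has a block triangular derivative with two Sylvester matrices on the diagonal. Its Jacobian has modulus $\operatorname{Res}(d_1,d_2)^2$.

In the split coordinates, the map of Step 3 has Jacobian $10^{-2m-l}\alpha^{l(l+1)}\ge e^{-O(n)}$. Both before and after the map,
$$|\operatorname{Res}(d_1,d_2)|=\prod_{d_2(\lambda)=0}|d_1(\lambda)|=e^{O(1)}\prod_{d_2(\lambda)=0}|\lambda|^m.$$
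One root of $d_2$ grows in modulus from at most $2n^6$ to at least $n^8$. The modulus of every other root is multiplied by at least $\alpha$. So the Jacobian in the coefficients of $(p,d)$ is at least $e^{-O(n)}n^{4m}\ge n^n$. This proves the volume inequality.

The set $\mathcal S\cap\mathcal L_\gamma$ is bounded, and it contains a neighborhood of the controller in Remark 2. Its volume is therefore finite and positive. $\square$
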